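\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{hyp}[prop]{Assumption}
\newtheorem{hyps}[prop]{Assumptions}
\newtheorem{rem}[prop]{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\cE}{\mathcal{E}}

\title{An elementary proof of consistency for a jump rate estimator of\\
piecewise-deterministic Markov processes\\
with discrete transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
\textbf{Abstract:} A piecewise-deterministic Markov process follows a flow between random jumps. When the post-jump locations lie in a finite set, Aza\"{\i}s and Genadot proposed a projection estimator of the jump rate and proved its uniform convergence in probability by martingale methods. We give a short proof of this theorem under the same assumptions. It uses the ergodic theorem for finite Markov chains, the variance of an empirical mean and an identity between binomial coefficients. The same argument allows more terms in the estimator, as we illustrate on an example.

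\medskip

\section{Introduction}

This paper deals with the consistency of the jump rate estimator introduced in \cite{AG} for piecewise-deterministic Markov processes (PDMP's) with finitely many post-jump locations. Following Davis \cite{Davis}, a PDMP on a metric space $E$ is built from three objects:
\begin{itemize}
\item a flow $\Phi(t|x)$, with $\Phi(0|x)=x$, which reaches the boundary of $E$ at time $t^\star(x)\in(0,\infty]$;
\item a jump rate $\lambda:E\to\mathbb{R}_+$, such that each $\lambda(\Phi(\cdot|x))$ is integrable near $0$;
\item a transition kernel $Q$, here carried by a finite set $\cE\subset E$, that is, $Q(\cE|\cdot)=1$.
\end{itemize}
We write $Z_0$ for the starting point, $(Z_n)_{n\geq1}$ for the post-jump locations and $(S_n)_{n\geq1}$ for the inter-jumping times. For $x\in E$, let
$$G(t|x)=\exp\left[-\int_0^t\lambda(\Phi(s|x))\,\ud s\right]\qquad\text{and}\qquad f(t|x)=\lambda(\Phi(t|x))\,G(t|x).$$
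Given the past $(Z_0,S_1,Z_1,\dots,S_n,Z_n)$ with $Z_n=x$, the time $S_{n+1}$ has density $f(\cdot|x)$ on $[0,t^\star(x))$. Its remaining mass $G(t^\star(x)|x)$ sits at $t^\star(x)$, where the jump is forced. The location $Z_{n+1}$ is then drawn from $Q(\cdot|\Phi(S_{n+1}|x))$. In particular, $(Z_n)_{n\geq0}$ is a Markov chain, whose kernel is denoted by $R$. The problem is to estimate $\lambda$ on $\cE$ from the first $n$ jumps, $t^\star$ being known.

\medskip

\noindent
Other jump rate estimators for PDMP's are studied in \cite{AMG,Krell,KS} and compared in \cite{AD}. The one considered here is a series expansion of the Nelson-Aalen estimator of \cite{ADG}. Its uniform convergence in probability is the main result of \cite{AG} (Proposition 3.7 there). The proof in \cite{AG}, the only one we know of, starts from a counting process martingale constructed in \cite{ADG}. It writes the error as a stochastic integral plus remainders, controls the bracket and the jumps of this integral, and concludes with a Bernstein-type inequality and a central limit theorem for the empirical transition matrix. The usual second moment tools of counting process theory \cite{ABGK} could replace the Bernstein inequality, but the compensator and the stochastic integral would remain.

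\medskip

\noindent
Our proof needs none of these. Once the whole sequence of locations is fixed, the times spent between a given $x$ and a given $y$ form an i.i.d.\ sample, and the estimator is a sum over this sample weighted by inverse ranks. Replacing the ranks by their population counterparts gives an ordinary empirical mean. The cost of the replacement is bounded in one line, because a rank has a size-biased binomial law and the size bias cancels the inverse (Lemma \ref{lem}). We use no result of \cite{AG} or \cite{ADG}. The only limit theorem in the proof is the ergodic theorem for finite chains.

\medskip

\noindent
The ingredients are classical. Conditional independence of the sojourn times given the locations is a basic property of Markov renewal processes (see \cite{MP} for their estimation), and it appears for PDMP's in \cite[Propositions 3.5 and 4.7]{ADG}. Hazard estimators with inverse rank weights go back to Watson and Leadbetter \cite{WL}. The closest arguments for i.i.d.\ data are those of Tanner and Wong \cite{TW}, who compute the mean and variance of the kernel version and apply H\'ajek's projection, and of Lo, Mack and Wang \cite{LMW}, who approximate a kernel hazard estimator by an average of independent variables. The size-biased binomial law may be found in \cite[(31)]{AGK}. Our contribution is the short $\mathbb{L}^1$ estimate of Lemma \ref{lem} and the observation that it suffices for the whole theorem.

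\medskip

\noindent
Section \ref{s:2} expresses $\lambda$ through the conditional law of the inter-jumping times. Section \ref{s:3} defines the estimator and states the convergence results, and Section \ref{s:4} treats an example. The proofs are gathered in Appendix \ref{s:app}.

\section{Characterization of the jump rate}
\label{s:2}

The assumptions of this section are Assumptions 2.3, 3.1 and 2.2 of \cite{AG}.

\begin{hyp}\label{hyp:tstar}
The exit time $t^\star$ is finite on $\cE$.
\end{hyp}

\begin{hyp}\label{hyp:R}
All the probabilities $R(\{y\}|x)$, $(x,y)\in\cE^2$, are positive.
\end{hyp}

\noindent
For $(x,y)\in\cE^2$ and $0\leq t\leq t^\star(x)$, the probability $H(t|x,y)=\prob(S_1\geq t,\,Z_1=y\,|\,Z_0=x)$ equals
\begin{equation}\label{eq:H}
H(t|x,y)=\int_t^{t^\star(x)}f(s|x)\,Q(\{y\}|\Phi(s|x))\,\ud s+G(t^\star(x)|x)\,Q(\{y\}|\Phi(t^\star(x)|x)),
\end{equation}
and $H(0|x,y)=R(\{y\}|x)$. The survival function of $S_1$ given $(Z_0,Z_1)=(x,y)$ and, for $t<t^\star(x)$, its rate are
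\begin{equation}\label{eq:tilde}
\tG(t|x,y)=\frac{H(t|x,y)}{R(\{y\}|x)}\qquad\text{and}\qquad\tl(t|x,y)=\frac{f(t|x)\,Q(\{y\}|\Phi(t|x))}{H(t|x,y)}.
\end{equation}
We set $\tl=0$ where $H=0$, although this case will turn out not to occur. Let $h_{x,y}(s)=\tl(s\,t^\star(x)|x,y)$ for $0\leq s<1$.

\begin{hyp}\label{hyp:basis}
The functions $h_{x,y}$ belong to $\mathbb{L}^2_{[0,1]}$ and admit pointwise expansions in a common orthonormal family $(B_p)_{p\geq0}$,
$$\forall\,0\leq s<1,~h_{x,y}(s)=\sum_{p\geq0}\theta_p(x,y)B_p(s),\qquad\text{where}\quad\theta_p(x,y)=\int_0^1B_p(u)\,h_{x,y}(u)\,\ud u.$$
\end{hyp}

\noindent
As in \cite{AG}, a finite family is allowed and is completed with zero functions. The indices of the observed transitions from $x$ to $y$ form the set
$$I_n(x,y)=\{0\leq i<n~:~Z_i=x,~Z_{i+1}=y\}.$$
The first point below is the identity behind \cite[Proposition 2.4]{AG}. The second one reduces the estimation problem to an i.i.d.\ sample.

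\begin{prop}\label{prop:charac}
Suppose that Assumptions \ref{hyp:tstar}, \ref{hyp:R} and \ref{hyp:basis} hold, and let $(x,y)\in\cE^2$.
\begin{enumerate}
\item[(i)] We have $\lambda(x)=\sum_{z\in\cE}R(\{z\}|x)\,\tl(0|x,z)$.
\item[(ii)] Given $(Z_0,\dots,Z_n)$, the times $S_{i+1}$, $i\in I_n(x,y)$, are i.i.d.\ in $[0,t^\star(x)]$, with survival function $\tG(\cdot|x,y)$ and with density $\tl(\cdot|x,y)\,\tG(\cdot|x,y)$ on $[0,t^\star(x))$.
\item[(iii)] We have $\tG(t^\star(x)|x,y)>0$.
\end{enumerate}
\end{prop}

\section{Estimation procedure}
\label{s:3}

Let $m_n(x,y)=\#I_n(x,y)$ and $Y^n(t|x,y)=\#\{i\in I_n(x,y):S_{i+1}\geq t\}$. With the convention $0/0=0$, the estimators of $R$ and $\theta_p$ are
$$\widehat{R}^n(\{y\}|x)=\frac{m_n(x,y)}{\sum_{z\in\cE}m_n(x,z)}\qquad\text{and}\qquad
\widehat{\theta}^n_p(x,y)=\frac{1}{t^\star(x)}\sum_{i\in I_n(x,y)}\frac{B_p(S_{i+1}/t^\star(x))\,\ind_{\{S_{i+1}<t^\star(x)\}}}{Y^n(S_{i+1}|x,y)}.$$
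The second formula is the Nelson-Aalen integral of \cite[Section 3]{AG}, written as a sum. Since the Nelson-Aalen estimator is defined on $[0,t^\star(x))$, forced jumps are counted in $Y^n$ but contribute no term. Given a deterministic sequence of integers $(\tau_n)_{n\geq0}$, the estimator of the jump rate is
\begin{equation}\label{eq:estim}
\forall\,x\in\cE,~\widehat{\lambda}^n(x)=\sum_{y\in\cE}\widehat{R}^n(\{y\}|x)\sum_{p=0}^{\tau_n}B_p(0)\,\widehat{\theta}^n_p(x,y).
\end{equation}
Its behavior depends on
$$K_n(s)=\sum_{p=0}^{\tau_n}B_p(0)B_p(s)\qquad\text{and}\qquad\gamma_n=\sup_{s\in[0,1]}|K_n(s)|.$$

\begin{hyps}\label{hyps:tau}
When $n$ goes to infinity,
\begin{enumerate}
\item[(a)] $\gamma_n=o(\sqrt{n})$;
\item[(b)] $\sum_{p>\tau_n}\theta_p(x,y)B_p(0)\to0$ for any $(x,y)\in\cE^2$.
\end{enumerate}
\end{hyps}

\noindent
These are Assumptions 3.5 of \cite{AG}, except that (b) is required there at every point $s$, and not only at $s=0$.\footnote{In \cite{AG} the tail is printed as starting from $\tau_{n+1}$, presumably for $\tau_n+1$. The literal condition also implies (b). Indeed, if $(\tau_n)$ takes a value $m$ infinitely often, it gives $h_{x,y}=\sum_{p<m}\theta_p(x,y)B_p$, so that $\theta_p(x,y)=0$ for $p\geq m$ by orthogonality. Along the remaining indices $\tau_n\to\infty$, and (b) follows from Assumption \ref{hyp:basis}.} All the probabilistic work lies in the following estimate, which allows ties.

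\begin{lem}\label{lem}
Let $V,V_1,\dots,V_m$ be i.i.d.\ real random variables, $m\geq1$. Let $g(v)=\prob(V\geq v)$ and $Y_j=\#\{1\leq i\leq m:V_i\geq V_j\}$. If $g(V)\geq q$ almost surely for some constant $q>0$, then, for any bounded measurable function $k$,
$$\esp\left|\sum_{j=1}^m\frac{k(V_j)}{Y_j}-\esp\left[\frac{k(V)}{g(V)}\right]\right|\leq2\,\sqrt{\frac{\esp[k(V)^2]}{q^3\,m}}.$$
\end{lem}

\noindent
The theorem of Aza\"{\i}s and Genadot follows directly.

\begin{prop}\label{prop:main}
If Assumptions \ref{hyp:tstar}, \ref{hyp:R}, \ref{hyp:basis} and \ref{hyps:tau} hold, then, for any starting point,
$$\sup_{x\in\cE}\left|\widehat{\lambda}^n(x)-\lambda(x)\right|\stackrel{\prob}{\longrightarrow}0\qquad\text{as }n\to\infty.$$
\end{prop}

\noindent
Lemma \ref{lem} involves only a second moment of $k$, so the same proof gives more.

\begin{cor}\label{cor}
In Proposition \ref{prop:main}, the condition $\gamma_n=o(\sqrt{n})$ may be replaced by $\gamma_n=o(n^{2/3})$. If the functions $h_{x,y}$ are bounded, it may be replaced by $\gamma_n=o(n)$.
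\end{cor}

\begin{rem}
For the Legendre basis, $|B_p(s)|\leq|B_p(0)|=\sqrt{2p+1}$, hence $\gamma_n=(\tau_n+1)^2$. Condition (a) then means $\tau_n=o(n^{1/4})$, which is more restrictive than the range $\tau_n=o(\sqrt{n})$ announced in \cite[Remark 3.6]{AG}. Corollary \ref{cor} shows that the announced range is valid when the rates $h_{x,y}$ are bounded.
\end{rem}

\section{Illustration}
\label{s:4}

Consider the variant of the TCP process simulated in \cite[Section 4]{AG}. It evolves in $[0,1]$ with $\Phi(t|x)=x+t$, $t^\star(x)=1-x$, $\cE=\{0,1/N,\dots,(N-1)/N\}$ and
$$Q(\{y\}|x)\propto\left(1+|y-x/2|^{1/4}\right)^{-1}.$$
The jump rate is $\lambda(x)=5$ or $\lambda(x)=20\,x$. The weights defining $Q$ lie in $[1/2,1]$, so $Q(\{y\}|\cdot)\geq1/(2N)$ and $H(t|x,y)\geq G(t|x)/(2N)$. Thus $R$ is positive. Moreover, in the expression \eqref{eq:tilde} of $\tl$, the numerator is H\"older continuous in $t$ and the denominator is Lipschitz and bounded away from $0$. Each $h_{x,y}$ is therefore bounded and H\"older continuous.

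\medskip

\noindent
Take $B_0=1$ and $B_p(s)=\sqrt{2}\cos(\pi ps)$ for $p\geq1$. The even $2$-periodic extension of $h_{x,y}$ is H\"older continuous, so it is the pointwise sum of its Fourier series by Dini's test, and Assumption \ref{hyp:basis} holds. Here $\gamma_n=1+2\tau_n$. For $\tau_n\to\infty$, Proposition \ref{prop:main} gives consistency when $\tau_n=o(\sqrt{n})$, and Corollary \ref{cor} gives it as soon as $\tau_n=o(n)$.

\appendix
\section{Proofs}
\label{s:app}

\subsection{Proof of Proposition \ref{prop:charac}}

(i) At $t=0$, \eqref{eq:tilde} reads $R(\{z\}|x)\,\tl(0|x,z)=\lambda(x)\,Q(\{z\}|x)$. Sum over $z\in\cE$.

\medskip

\noindent
(ii) By construction of the process, for any states $z_0,\dots,z_n$ and Borel sets $C_0,\dots,C_{n-1}$,
$$\prob(Z_{i+1}=z_{i+1},\,S_{i+1}\in C_i\text{ for all }i<n\,|\,Z_0=z_0)=\prod_{i=0}^{n-1}\prob(Z_1=z_{i+1},\,S_1\in C_i\,|\,Z_0=z_i).$$
Divide by the same identity with every $C_i=\mathbb{R}_+$. This shows that, given the locations, the times are independent, and that those indexed by $I_n(x,y)$ have survival function $\tG=\tG(\cdot|x,y)$. By \eqref{eq:H} and \eqref{eq:tilde}, $\tG$ is absolutely continuous on $[0,t^\star(x)]$ and $-\tG'=\tl\,\tG$ almost everywhere, which gives the density.

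\medskip

\noindent
(iii) The function $\tl$ is integrable by Assumptions \ref{hyp:tstar} and \ref{hyp:basis}. The equation $\tG'=-\tl\,\tG$ with $\tG(0)=1$ thus yields $\tG(t^\star(x))=\exp\big[-\int_0^{t^\star(x)}\tl(t)\,\ud t\big]>0$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem}}

We compare the sum with the empirical mean
$$M=\frac1m\sum_{j=1}^m\frac{k(V_j)}{g(V_j)},$$
whose expectation is $\esp[k(V)/g(V)]$ and whose variance is at most $\esp[k(V)^2]/(q^2m)$.

\medskip

\noindent
Condition on $V_j=v$ and write $\pi=g(v)\geq q$. Then $Y_j-1$ is binomial with parameters $(m-1,\pi)$. If $W$ is binomial with parameters $(m,\pi)$, we have, for $1\leq\ell\leq m$,
$$\prob(Y_j=\ell\,|\,V_j=v)=\binom{m-1}{\ell-1}\pi^{\ell-1}(1-\pi)^{m-\ell}=\frac{\ell}{m\pi}\,\prob(W=\ell).$$
The factor $\ell$ cancels the inverse rank. Since $W$ has mean $m\pi$ and variance at most $m\pi$,
$$\esp\left[\,\left|\frac1{Y_j}-\frac1{m\pi}\right|~\middle|~V_j=v\right]=\sum_{\ell=1}^m\frac{|m\pi-\ell|}{(m\pi)^2}\,\prob(W=\ell)\leq\frac{\sqrt{m\pi}}{(m\pi)^2}\leq\frac{1}{(mq)^{3/2}}.$$
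Multiplying by $|k(v)|$, integrating in $v$ and summing over $j$, we get
$$\esp\left|\sum_{j=1}^m\frac{k(V_j)}{Y_j}-M\right|\leq\frac{\esp|k(V)|}{q^{3/2}\sqrt{m}}.$$
By the Cauchy-Schwarz inequality and $q\leq1$, both this quantity and $\esp|M-\esp M|$ are at most $\sqrt{\esp[k(V)^2]/(q^3m)}$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:main}}

We use the ergodic theorem in the following form \cite[Theorem 1.10.2]{Norris}: for an irreducible Markov chain on a finite set, the fraction of time spent in each state converges almost surely to a positive constant, its invariant probability. By Assumption \ref{hyp:R}, it applies to the chain $(Z_i,Z_{i+1})_{i\geq1}$ on $\cE^2$. With $\nu$ the invariant probability of $R$, this gives
\begin{equation}\label{eq:ergo}
\frac{m_n(x,y)}{n}\stackrel{a.s.}{\longrightarrow}\nu(\{x\})R(\{y\}|x)>0,\qquad\text{and hence}\qquad\widehat{R}^n(\{y\}|x)\stackrel{a.s.}{\longrightarrow}R(\{y\}|x).
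\end{equation}
The set $\cE$ is finite. In view of \eqref{eq:estim} and Proposition \ref{prop:charac}(i), it is enough to show that, for each pair $(x,y)$,
$$A_n=\sum_{p=0}^{\tau_n}B_p(0)\,\widehat{\theta}^n_p(x,y)\stackrel{\prob}{\longrightarrow}\tl(0|x,y).$$
Fix the pair and omit it from the notation. The deterministic sequence $a_n=\sum_{p=0}^{\tau_n}B_p(0)\theta_p$ tends to $\tl(0)$ by Assumptions \ref{hyp:basis} and \ref{hyps:tau}(b), so only $A_n-a_n$ remains to be studied.

\medskip

\noindent
Let $k_n(t)=K_n(t/t^\star)/t^\star$ for $0\leq t<t^\star$ and $k_n(t)=0$ otherwise, and let $V$ follow the law described in Proposition \ref{prop:charac}(ii). By the definitions of $\widehat{\theta}^n_p$ and $\theta_p$,
$$A_n=\sum_{i\in I_n}\frac{k_n(S_{i+1})}{Y^n(S_{i+1})}\qquad\text{and}\qquad a_n=\int_0^{t^\star}k_n(t)\,\tl(t)\,\ud t=\esp\left[\frac{k_n(V)}{\tG(V)}\right].$$
By Proposition \ref{prop:charac}(ii) and (iii), Lemma \ref{lem} applies conditionally on $(Z_0,\dots,Z_n)$, with $g=\tG$ and $q=\tG(t^\star)$. Together with Markov's inequality, it gives, for any $\delta>0$ and on the event $\{m_n\geq1\}$,
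\begin{equation}\label{eq:key}
\prob\left(|A_n-a_n|>\delta~\middle|~Z_0,\dots,Z_n\right)\leq\frac2\delta\,\sqrt{\frac{\esp[k_n(V)^2]}{q^3\,m_n}}.
\end{equation}
Now $\esp[k_n(V)^2]\leq(\gamma_n/t^\star)^2=o(n)$, while $m_n/n$ has a positive limit by \eqref{eq:ergo}. The conditional probability in \eqref{eq:key} thus tends to $0$ almost surely. By bounded convergence, so does its expectation $\prob(|A_n-a_n|>\delta)$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

The preceding proof uses the growth condition on $\gamma_n$ only to obtain $\esp[k_n(V)^2]=o(n)$. Since $\tG\leq1$,
$$\esp[k_n(V)^2]\leq\frac1{t^\star}\int_0^1K_n(s)^2\,h_{x,y}(s)\,\ud s.$$
By orthonormality, $\|K_n\|_2^2=\sum_{p=0}^{\tau_n}B_p(0)^2=K_n(0)\leq\gamma_n$. The integral is therefore at most
$$\gamma_n\|K_n\|_2\|h_{x,y}\|_2\leq\gamma_n^{3/2}\|h_{x,y}\|_2,$$
which is $o(n)$ when $\gamma_n=o(n^{2/3})$. If $h_{x,y}$ is bounded, the integral is also at most $\gamma_n\|h_{x,y}\|_\infty$, which is $o(n)$ when $\gamma_n=o(n)$.\hfill$\Box$

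\end{document}
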